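\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\hH}{\widehat{H}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\tV}{\widetilde{V}}
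\newcommand{\tU}{\widetilde{U}}
\newcommand{\tM}{\widetilde{M}}

\begin{document}

\title[The maximum principle with common Poissonian noise]{The maximum principle with common Poissonian noise: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equilibria of Mean-Field Games with common Poissonian noise were described by Hern\'andez-Hern\'andez and Ricalde-Guerrero through a second order maximum principle in a random environment. We give a short proof of this principle that uses no variational equations and no stochastic flows. The action set is compact, the jump intensity is finite and random, and the filtration is general. The coefficients are twice continuously differentiable in the state, with bounded second derivatives and Lipschitz dynamics. When the jump coefficient is not controlled, we obtain the inequality as originally stated. When it is controlled, that inequality can fail, and we prove it with the quadratic jump term replaced by a nonlocal one. Such a term was recently found by Ma, Meng and Tang under stronger smoothness and invertibility conditions.
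\end{abstract}

\maketitle

\section{Introduction}

The theory of \emph{Mean-Field Games} (MFGs), which goes back to Lasry \& Lions \cite{LL} and to Huang, Malham\'e \& Caines \cite{HMC}, replaces a large population by one player who responds to its distribution. Under a common noise \cite{CDL} this distribution is random. Hern\'andez-Hern\'andez \& Ricalde-Guerrero \cite{HR} took the common noise to be a marked point process whose intensity depends on the population. Their main result \cite[Thm.~4.8]{HR} is a necessary condition, of Pontryagin type, for optimality in a fixed random environment. Together with a verification theorem, it gives their description of equilibria.

Conditions of this kind began with Peng \cite{Peng}, who expanded the state to second order under a spike variation of length $\epsilon$. Tang \& Li \cite{TL} extended the expansion to jumps, and \cite{HR} follows them. However, a compensated jump integral over the spike has fourth moment of order $\epsilon$, while the expansion needs $\epsilon^2$. Song, Tang \& Wu \cite{STW} pointed out this error in \cite{TL}, and it reappears in \cite[Lemma~4.6]{HR}. They avoided it by using progressive controls, left unchanged at the jump times.

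For predictable controls, the correct condition was obtained by Ma, Meng \& Tang \cite{MMT}, which is the work closest to ours. They showed that the quadratic jump term of \cite{TL} is wrong in general, and replaced it by the exact Taylor remainder of a random cost field. They construct this field from a backward stochastic integral partial differential equation, using an inverse stochastic flow and Sobolev estimates, and then apply the It\^o--Wentzell formula. This requires a Brownian--Poisson filtration, invertible jump maps, and more than $d/2+6$ bounded derivatives along the optimal control, where $d$ is the dimension of the state. Their result therefore does not cover the setting of \cite{HR}.

This paper addresses the following question: \emph{can the maximum principle be proved from the two adjoint equations alone, with two derivatives and a random intensity?} Theorem~\ref{thm:nec} does so for a compact action set, under the bounds in Assumptions~\ref{ass}. Its proof has two ingredients.
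\begin{itemize}
\item We apply the product rule to the true difference $\Delta$ of two states and to $\Delta\Delta^\top$. This gives an exact formula for the difference of costs.
\item We cut $[0,T]$ into $n$ intervals and \emph{add} the $n$ spike inequalities, perturbing the control only between two consecutive jumps. At most one spike meets a jump. After the response to that jump is subtracted, each perturbation has size $O(\sqrt{\epsilon})$, as for a diffusion.
\end{itemize}
The state is never expanded, no field is constructed, and no Lebesgue points are needed. The only forward estimate is the usual Lipschitz stability bound.

Exact formulas for cost differences appear in Mou \& Yong \cite{MY} and in \cite{MMT}, and cost estimates by a second order Hamiltonian underlie the algorithm of Ji \& Xu \cite{JX}. Duality with a tensor square is Peng's idea. That a spike behaves well once its jumps are removed is the observation of \cite{STW}. Priority for the nonlocal term, and for the failure of the quadratic one, belongs to \cite{MMT}. That paper also allows unbounded action sets and obtains one null set for all actions, which we do not pursue. Our contribution is the proof above and its range of validity.

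The relation to the statement printed in \cite{HR} is as follows. Its hypotheses (C1)--(C10) contradict one another, so that statement, read literally, is empty (Remark~\ref{rem:compare}). We discard the monotonicity condition (C7), which causes the contradiction. The remaining hypotheses, with their bounds read uniformly, imply ours. Under them:
\begin{itemize}
\item the existence of both adjoint processes holds as stated;
\item the extended Pontryagin condition holds as stated if the jump coefficient is not controlled (Corollary~\ref{cor:HR});
\item if the jump coefficient is controlled, that condition is false in general, also when (C7) is repaired (Section~\ref{sec:ex1}). We prove it with its last term corrected.
\end{itemize}

The paper is organized as follows. Section~\ref{sec:prelim} fixes the notation and proves two standard lemmas, and Section~\ref{sec:game} recalls the game. Necessary and sufficient conditions are proved in Section~\ref{sec:PMP} and applied to equilibria in Section~\ref{sec:MFG}. Section~\ref{sec:ex} contains two examples showing that our changes to the statements of \cite{HR} are needed.

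\section{Basic notation and preliminaries}\label{sec:prelim}

Fix $T>0$ and a space $(\Omega,\mathcal F,\FF,\PP)$ satisfying the usual conditions. It carries a $k$-dimensional $\FF$-Brownian motion $W$ and an adapted marked point process $(\tau_j,\xi_j)_{j\ge1}$ with marks in $\bR$. This process has finitely many points in $(0,T]$, at distinct times $\tau_1<\tau_2<\cdots$. We set $\tau_0=0$, and $\tau_j=\infty$ if there are fewer than $j$ points. Its counting measure $\eta$ has compensator $K_t(\mathrm dr)\dd t$, where $K$ is a predictable kernel with $K_t(\bR)<\infty$. We write $\tilde\eta=\eta-K_t(\mathrm dr)\dd t$. The $l$-dimensional noise of \cite{HR} is included by making the index of the component part of the mark.

Throughout, ``a.e.'' refers to $\mathrm d\PP\otimes\mathrm dt$, and $\EE\int_B$ denotes integration over a set $B\subset\Omega\times(0,T]$ for this measure. The constant $C$ may change from line to line. Matrices carry the Frobenius inner product.

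\subsubsection*{A single notation for both noises}
Let $\bE=\{1,\dots,k\}\sqcup\bR$ and $\chi=\one_{\bR}$. Let $\kappa_t$ be the finite measure on $\bE$ that equals counting measure on $\{1,\dots,k\}$ and $K_t$ on $\bR$. Put
\begin{gather*}
\langle u,v\rangle_t=\int_{\bE}u\cdot v\dd\kappa_t,\qquad \|v\|_t^2=\langle v,v\rangle_t,\\
(v*m)_t=\sum_{i=1}^k\int_0^tv_s(i)\dd W^i_s+\int_{(0,t]\times\bR}v_s(r)\,\tilde\eta(\mathrm ds,\mathrm dr).
\end{gather*}

\subsubsection*{Spaces of processes}
For a measurable c\`adl\`ag process, let $\|\phi\|_{\Ss^p}^p=\EE\sup_t|\phi_t|^p$. The adapted processes with finite norm form $\Ss^p$. The predictable integrands with $\EE\int_0^T\|v_t\|_t^2\dd t<\infty$ form $\HH^2$. The integrals $v*m$, $v\in\HH^2$, form a closed and stable subspace of the square-integrable martingales null at $0$. Its orthogonal complement $\mathcal H^{2,\perp}$ is therefore strongly orthogonal to it.

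The trace of the quadratic variation of $v*m$ is $\int\|v\|_t^2\dd t+(\chi|v|^2)*m$. Hence the Burkholder--Davis--Gundy inequality and the It\^o isometry give
\begin{equation}\label{eq:BDG}
\|v*m\|_{\Ss^4}^4\le C\,\EE\int_0^T\Big(\|v_t\|_t^4+\int_{\bR}|v_t|^4\dd K_t\Big)\dd t .
\end{equation}

\begin{lemma}\label{lem:stab}
Let $p\in\{2,4\}$ and $R\in\Ss^p$. Suppose that $\phi=R+\int_0^\cdot u_t\dd t+v*m$, where
$|u_t|+\|v_t\|_t+\sup_e|v_t(e)|\le C|\phi_{t-}|$. Then $\|\phi\|_{\Ss^p}\le C'\|R\|_{\Ss^p}$, where $C'$ depends only on $C$, $T$ and the dimensions.
\end{lemma}

\begin{proof}
Stop $\phi$ when $|\phi|$ first exceeds $n$. By Doob's inequality or \eqref{eq:BDG}, the function $y(t)=\EE\sup_{s\le t}|\phi_s|^p$ of the stopped process is finite and satisfies $y(t)\le C\|R\|_{\Ss^p}^p+C\int_0^ty(s)\dd s$. Apply Gronwall's lemma and let $n\to\infty$.
\end{proof}

The same estimate and Picard iteration give existence and uniqueness for the Lipschitz forward equations below. The next lemma is also classical; compare \cite{EH,TL}.

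\begin{lemma}\label{lem:BSDE}
Let $\zeta\in L^2(\mathcal F_T)$. Let $\Phi_t(y,v)$ be predictable and uniformly Lipschitz for the norm $|y|+\|v\|_t$, with $\EE\int_0^T|\Phi_t(0,0)|^2\dd t<\infty$. Then
\begin{equation}\label{eq:BSDE}
\mathrm dY_t=-\Phi_t(Y_{t-},V_t)\dd t+\mathrm d(V*m)_t+\mathrm dM_t,\qquad Y_T=\zeta,
\end{equation}
has a unique solution $(Y,V,M)\in\Ss^2\times\HH^2\times\mathcal H^{2,\perp}$. If $\phi=\int_0^\cdot u_t\dd t+v*m$ with $\EE\int_0^T(|u_t|^2+\|v_t\|_t^2)\dd t<\infty$, then
\begin{equation}\label{eq:dual}
\EE[\zeta\cdot\phi_T]=\EE\int_0^T\big(Y_t\cdot u_t+\langle V_t,v_t\rangle_t-\Phi_t(Y_t,V_t)\cdot\phi_t\big)\dd t .
\end{equation}
\end{lemma}

\begin{proof}
If $\Phi$ does not depend on $(y,v)$, decompose the martingale $\EE[\zeta+\int_0^T\Phi_s\dd s\mid\mathcal F_t]$ orthogonally as $Y_0+V*m+M$. This gives the solution. For two such drivers and $q>1$, It\^o's formula for $e^{qt}|Y_t-Y_t'|^2$ and Young's inequality give
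\[
\EE\int_0^Te^{qt}\big(|Y_t-Y'_t|^2+\|V_t-V'_t\|_t^2\big)\dd t\le\frac1{q-1}\,\EE\int_0^Te^{qt}|\Phi_t-\Phi'_t|^2\dd t .
\]
For large $q$, the contraction principle settles the general case. Formula \eqref{eq:dual} is the product rule. Its local martingale terms have integrable suprema because both factors are square integrable, and $M$ drops out by strong orthogonality.
\end{proof}

\section{Formulation of the Mean-Field Game}\label{sec:game}

An admissible set-up \cite[Def.~2.4]{HR} consists of the objects above, an initial state $X_0$, and an adapted c\`adl\`ag \emph{random environment} $\mu$ with values in $\mathcal P_2(\RR^d)$. The intensity is $K_t(\mathrm dr)=\lambda(r,\mu_{t-})Q(\mathrm dr)$. We absorb the environment into the coefficients, writing $b_t(x,a)=b(\mu_{t-},x,a)$, and likewise for $\sigma$, $\gamma$, $f$ and $g(x)=g(\mu_{T-},x)$. Let $c_t(e,x,a)$ be the $i$-th column $\sigma^i_t(x,a)$ of $\sigma$ if $e=i\le k$, and $\gamma_t(r,x,a)$ if $e=r\in\bR$.

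A \emph{control} is a predictable process with values in the action set $A$. The \emph{admissible strategies} of \cite{HR} are adapted and c\`adl\`ag, and act through their left limits. We identify them with these left limits, which are controls. The state $X^\alpha$ and the cost are given by
\begin{gather}
X=X_0+\int_0^\cdot b_t(X_{t-},\alpha_t)\dd t+c(X_-,\alpha)*m,\label{eq:state}\\
J(X,\alpha)=\EE\Big[\int_0^Tf_t(X_{t-},\alpha_t)\dd t+g(X_T)\Big].\label{eq:cost}
\end{gather}
Here $X_T=X_{T-}$ a.s., since $\eta$ has no fixed atoms. We write $J(\alpha)=J(X^\alpha,\alpha)$. A pair $(\hX,\ha)$ with $\hX=X^{\ha}$ is \emph{optimal} if $\ha$ minimizes $J$ among admissible strategies.

\begin{definition}[{\cite[Def.~3.2]{HR}}]\label{def:MFE}
On an admissible set-up with environment $\widehat\mu$, the pair $(\widehat\mu,\hX)$ is a \emph{strong Mean-Field Equilibrium} (MFE) if $\hX$ is the state of an optimal pair and $\widehat\mu=\mathcal L^1(\hX)$. Here $\mathcal L^1$ is the conditional law given $(X_0,\widehat\mu,\eta)$.
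\end{definition}

\section{Pontryagin's maximum principle}\label{sec:PMP}

In this section the environment is fixed. It matters only through the randomness of the coefficients and of $K$.

\subsection{Hamiltonian system: definitions and assumptions}

We write $\D$ for differentiation in $x$. The following hypotheses are in force throughout the section.

\begin{assumptions}\label{ass}
The set $A$ is a compact metric space and $X_0\in L^2(\mathcal F_0)$.
\begin{enumerate}
\item[(A1)] The coefficients $b,c,f$ are jointly measurable and predictable, and $g$ is $\mathcal F_T\otimes\mathcal B(\RR^d)$-measurable. All are $\mathrm C^2$ in $x$ and continuous in $a$.
\item[(A2)] The quantities $|\D b|$, $|\D^2b|$, $|\D c|$, $|\D^2c|$, $|\D^2f|$, $|\D^2g|$, $\|\D c_t(x,a)\|_t$ and $\|\D^2c_t(x,a)\|_t$ are bounded by a constant.
\item[(A3)] We have $g(0)\in L^1$ and $\D g(0)\in L^2$. For all $a\in A$,
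\[
|b_t(0,a)|+|f_t(0,a)|^{1/2}+|\D f_t(0,a)|\le w_t,\qquad |c_t(e,0,a)|\le\bar c_t(e),
\]
where $w$ is predictable with $\EE\int_0^Tw_t^2\dd t<\infty$, and $\bar c\in\HH^2$ satisfies $\int\bar c_t^{\,4}\dd\kappa_t<\infty$ for all $(\omega,t)$.
\end{enumerate}
\end{assumptions}

Fix a pair $(\hX,\ha)$ with $\hX=X^{\ha}$. A hat denotes evaluation at $(\hX_{t-},\ha_t)$. For a control $\alpha$ we put $\delta b_t=b_t(\hX_{t-},\alpha_t)-\widehat b_t$, and similarly for the other coefficients. In integrands, $Y$ and $\tY$ below stand for their left limits. The \emph{Hamiltonian} is
\[
H_t(x,a)=f_t(x,a)+Y_t\cdot b_t(x,a)+\langle V_t,c_t(x,a)\rangle_t ,
\]
and $\delta H_t=H_t(\hX_{t-},\alpha_t)-\hH_t$. The \emph{first} and \emph{second order adjoint equations} are
\begin{align}
\mathrm dY_t&=-\D\hH_t^\top\dd t+\mathrm d(V*m)_t+\mathrm dM_t,& Y_T&=\D g(\hX_T)^\top,\label{eq:Y}\\
\mathrm d\tY_t&=-F_t\dd t+\mathrm d(\tV*m)_t+\mathrm d\tM_t,& \tY_T&=\D^2g(\hX_T),\label{eq:tY}
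\end{align}
where
\begin{equation}\label{eq:F}
F=\D^2\hH+\D\widehat b^\top\tY+\tY\D\widehat b
+\int_{\bE}\Big(\D\widehat c^{\,\top}(\tY+\chi\tV)\D\widehat c+\D\widehat c^{\,\top}\tV+\tV\D\widehat c\Big)\dd\kappa .
\end{equation}
In the notation of \cite{HR}, $V=(Z,U)$ and $\tV=(\widetilde Z,\tU)$, where $U$ and $\tU$ are the restrictions to $\bR$.

By (A2), both drivers are Lipschitz, and $|\D^2\hH_t|\le C(1+|Y_t|+\|V_t\|_t)$. Lemma~\ref{lem:BSDE} therefore solves \eqref{eq:Y} and then \eqref{eq:tY}. By uniqueness, $\tY$ and $\tV$ are symmetric.

\begin{remark}[The hypotheses of \cite{HR}]\label{rem:compare}
In (C7), the choice $x=x'$ forces $\beta_2=0$, so $\beta_1>0$. Setting the adjoint variables to zero then gives $(\D f(x)-\D f(x'))(x-x')\le-\beta_1|x-x'|^2$. This is impossible when $\D f$ is bounded, as (C4) requires.

Now drop (C7), and read the bounds in (C2) and (C4) as uniform in the remaining variables. Conditions (C2) and (C3) give $\EE\int_0^TK_t(\bR)\dd t<\infty$. The Lipschitz bound for $\D H$ in (C6) is uniform in the adjoint variable $u$, so scaling $u$ shows that $\gamma$ is affine in $x$, $K_t$-a.e. Being bounded, $\gamma$ is then independent of $x$. With (C4), (C5) and (C9), this gives Assumptions~\ref{ass}, with $w$ and $\bar c$ constant.

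It also shows that the term $\D\widehat\gamma^\top\tU\D\widehat\gamma$ of \eqref{eq:F}, which is absent from \cite{HR}, vanishes there. Thus \eqref{eq:Y} and \eqref{eq:tY} are the adjoint equations of \cite{HR} under its hypotheses.
\end{remark}

It remains to define the cost of changing one jump. Fix a control $\alpha$. For $j,N\ge1$, consider the predictable \emph{cells}
\[
\Pi_{j,N}=\Big\{\tau_{j-1}<t\le\tau_j,\ \ N-1\le|\delta b_t|+|\delta\sigma_t|+\int_{\bR}\big(1+|\delta\gamma_t|^4\big)\dd K_t<N\Big\}.
\]
They partition $\Omega\times(0,T]$. For a predictable $B\subset\Pi_{j,N}$, write $S=\tau_j$, and let $\one_B(S)$ be the indicator of the event $\{(\omega,S(\omega))\in B\}$.

The \emph{response} $\psi^B$ is the process that vanishes on $[0,S)$ and is such that, on $[S,T]$, $\hX+\psi^B$ follows \eqref{eq:state} with control $\ha$, starting from $\hX_S+\one_B(S)\,\delta\gamma_S(\xi_j)$. In words, the jump at $S$ is the one that $\alpha$ would produce, and everything else is governed by $\ha$. Set
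\[
\beta_t(h,a)=b_t(\hX_{t-}+h,a)-\widehat b_t,\qquad\theta_t(h,a)=c_t(\hX_{t-}+h,a)-\widehat c_t .
\]
The only point of $\eta$ that can lie in $B$ occurs at time $S$. Hence
\begin{equation}\label{eq:psi}
\psi^B=\int_0^\cdot\beta_t(\psi^B_{t-},\ha_t)\dd t+\theta(\psi^B_-,\ha)*m+\int_{(0,\cdot]\times\bR}\one_B\,\delta\gamma\dd\eta,
\qquad \psi^B_-=0\ \text{ on }B.
\end{equation}
The supremum of the last integral has fourth moment $\EE\int_B\int|\delta\gamma_t|^4\dd K_t\dd t\le NT$. So $\psi^B\in\Ss^4$ by Lemma~\ref{lem:stab}.

The event $\{(\omega,S)\in B\}$ belongs to $\mathcal F_S$, so uniqueness gives $\psi^B=\one_B(S)\psi^{\Pi_{j,N}}$. Consequently
\[
J(\hX+\psi^B,\ha)-J(\ha)=\EE[\one_B(S)\,\Gamma]
\]
for an integrable variable $\Gamma$ that does not depend on $B$. This is a finite signed measure in $B$. It is absolutely continuous with respect to $\mathrm d\PP\otimes\mathrm dt$, because $\EE\one_B(S)=\EE\int_BK_t(\bR)\dd t$. The Radon--Nikodym theorem justifies the following definition.

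\begin{definition}\label{def:N}
Let $\Theta(\alpha)$ be the a.e.\ unique predictable process such that
\[
\EE\int_B\Theta_t(\alpha)\dd t=J(\hX+\psi^B,\ha)-J(\ha)
\]
for every predictable subset $B$ of a cell. The \emph{nonlocal term} is this cost rate minus its linear part:
\[
\Nn_t(\alpha)=\Theta_t(\alpha)-\int_{\bR}\big(Y_t+U_t(r)\big)\cdot\delta\gamma_t(r)\,K_t(\mathrm dr).
\]
\end{definition}

\subsection{Necessary conditions for optimality}

\subsubsection{A priori estimates}

We first remove the restriction to c\`adl\`ag strategies.

\begin{lemma}\label{lem:dense}
If $(\hX,\ha)$ is optimal, then $J(\alpha)\ge J(\ha)$ for every control $\alpha$.
\end{lemma}

\begin{proof}
A control is a uniform limit of finitely valued controls. A predictable set can be approximated in measure by finite unions of rectangles $O\times(s,t]$ with $O\in\mathcal F_s$. So there are admissible step strategies $\alpha^n\to\alpha$ in measure. With $X=X^\alpha$, let
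\[
R^n=\int_0^\cdot\big[b_t(X_{t-},\alpha^n_t)-b_t(X_{t-},\alpha_t)\big]\dd t+\big[c(X_-,\alpha^n)-c(X_-,\alpha)\big]*m .
\]
By (A1)--(A3) and dominated convergence, $R^n\to0$ in $\Ss^2$. Lemma~\ref{lem:stab} gives $X^{\alpha^n}\to X$ in $\Ss^2$. The costs are continuous in $a$, with quadratic growth and linearly growing gradients in $x$, so $J(\alpha^n)\to J(\alpha)$.
\end{proof}

For $h,\beta\in\RR^d$, $a\in A$ and $\theta\in L^4(\kappa_t;\RR^d)$, define
\begin{align*}
G(h)&=g(\hX_T+h)-g(\hX_T)-\D g(\hX_T)h-\tfrac12h\cdot\D^2g(\hX_T)h,\\
\ell_t(h,a,\beta,\theta)&=f_t(\hX_{t-}+h,a)-\widehat f_t-\D\hH_th-\tfrac12h\cdot F_th+(Y_t+\tY_th)\cdot\beta\\
&\qquad+\langle V_t+\tV_th,\theta\rangle_t+\tfrac12\langle\theta,(\tY_t+\chi\tV_t)\theta\rangle_t .
\end{align*}

\begin{lemma}[Exact cost identity]\label{lem:id}
Let $\Delta=\int_0^\cdot\beta_t\dd t+\theta*m$, where $\beta$ and $\theta$ are predictable and
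$\EE\int_0^T\big(|\beta_t|^4+\|\theta_t\|_t^4+\int_{\bR}|\theta_t|^4\dd K_t\big)\dd t<\infty$. Then, for every control $\alpha$,
\[
J(\hX+\Delta,\alpha)-J(\ha)=\EE\Big[G(\Delta_T)+\int_0^T\ell_t(\Delta_{t-},\alpha_t,\beta_t,\theta_t)\dd t\Big].
\]
\end{lemma}

\begin{proof}
By \eqref{eq:BDG}, $\Delta\in\Ss^4$. The product rule gives
\[
\Delta\Delta^\top=\int_0^\cdot\Big(\beta\Delta^\top+\Delta\beta^\top+\int_{\bE}\theta\theta^\top\dd\kappa\Big)\dd t+\big(\theta\Delta_-^\top+\Delta_-\theta^\top+\chi\theta\theta^\top\big)*m,
\]
and both integrands are square integrable. Apply \eqref{eq:dual} to $(Y,\Delta)$ and to $(\tY,\Delta\Delta^\top)$:
\begin{align*}
\EE[Y_T\cdot\Delta_T]&=\EE\int_0^T\big(Y\cdot\beta+\langle V,\theta\rangle_t-\D\hH\Delta\big)\dd t,\\
\EE[\Delta_T\cdot\tY_T\Delta_T]&=\EE\int_0^T\big(2\tY\Delta\cdot\beta+2\langle\tV\Delta,\theta\rangle_t+\langle\theta,(\tY+\chi\tV)\theta\rangle_t-\Delta\cdot F\Delta\big)\dd t .
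\end{align*}
Insert these in $g(\hX_T+\Delta_T)-g(\hX_T)=Y_T\cdot\Delta_T+\frac12\Delta_T\cdot\tY_T\Delta_T+G(\Delta_T)$ and add the running costs.
\end{proof}

Put $L_t(h,a)=\ell_t\big(h,a,\beta_t(h,a),\theta_t(h,a)\big)$. At $h=0$,
\begin{equation}\label{eq:L0}
L_t(0,\alpha_t)=\delta H_t+\frac12\sum_{i=1}^k\delta\sigma^i_t\cdot\tY_t\,\delta\sigma^i_t+\mathcal Q_t,
\qquad
\mathcal Q_t:=\frac12\int_{\bR}\delta\gamma_t\cdot(\tY_t+\tU_t)\,\delta\gamma_t\dd K_t .
\end{equation}
The terms on the right are integrable on each cell. For a measurable c\`adl\`ag process $\phi$, not necessarily adapted, define path by path
\[
\rho(\phi)=G(\phi_T)+\int_0^TL_t(\phi_{t-},\ha_t)\dd t .
\]
Finally, let $\Lambda_t=1+w_t+|\hX_{t-}|+|Y_t|+\|V_t\|_t+|\tY_t|+\|\tV_t\|_t$, so that $\EE\int_0^T\Lambda_t^2\dd t<\infty$.

\begin{lemma}\label{lem:rem}
\hfill
\begin{enumerate}
\item[(a)] The map $\rho$ is continuous from the norm $\|\cdot\|_{\Ss^4}$ to $L^1(\PP)$. Moreover, $\EE|\rho(\phi)|=o(\|\phi\|_{\Ss^4}^2)$ as $\|\phi\|_{\Ss^4}\to0$.
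\item[(b)] On a cell $\Pi_{j,N}$, with a constant depending on $N$,
\[
|L_t(h,\alpha_t)-L_t(h,\ha_t)-L_t(0,\alpha_t)|\le C\Lambda_t(|h|+|h|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\beta=\beta_t(h,\ha_t)$ and $\theta=\theta_t(h,\ha_t)$. Then
\begin{align*}
L_t(h,\ha_t)={}&\big[H_t(\hX_{t-}+h,\ha_t)-\hH_t-\D\hH_th\big]-\tfrac12h\cdot F_th\\
&+\tY_th\cdot\beta+\langle\tV_th,\theta\rangle_t+\tfrac12\langle\theta,(\tY_t+\chi\tV_t)\theta\rangle_t .
\end{align*}
By (A2), $|\beta|+\|\theta\|_t+\sup_e|\theta(e)|\le C|h|$. Also $|\D^2H_t|+|F_t|\le C\Lambda_t$. Hence $|L_t(h,\ha_t)|\le C\Lambda_t|h|^2$.

Fix $(\omega,t)$. Since $\kappa_t$ is finite, $H_t(\cdot,\ha_t)$ is $\mathrm C^2$ by dominated convergence. Moreover, $\beta=\D\widehat b_th+O(|h|^2)$ and $\theta=\D\widehat c_th+O(|h|^2)$, uniformly in $e$. By the definition \eqref{eq:F} of $F$, the quadratic terms in the display cancel. Thus
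\[
L_t(h,\ha_t)=|h|^2q_t(h),\qquad q_t\ \text{continuous},\quad q_t(0)=0,\quad|q_t|\le C\Lambda_t .
\]

Let $\|\phi^n-\phi\|_{\Ss^4}\to0$, with $\|\phi\|_{\Ss^4}<\infty$. Then $|\phi^n_-|^2\to|\phi_-|^2$ in $L^2(\mathrm d\PP\otimes\mathrm dt)$. By dominated convergence, $q(\phi^n_-)\to q(\phi_-)$ in the same space. The Cauchy--Schwarz inequality gives the continuity of the integral term of $\rho$. When $\phi=0$, it bounds the $L^1$ norm of that term by $\sqrt T\,\|q(\phi^n_-)\|_{L^2}\|\phi^n\|_{\Ss^4}^2=o(\|\phi^n\|_{\Ss^4}^2)$. The same argument applies to $G$, since $G(h)/|h|^2$ is bounded, continuous, and tends to $0$ as $h\to0$.

(b) We have $\beta_t(h,\alpha_t)=\delta b_t+\beta'$ and $\theta_t(h,\alpha_t)=\delta c_t+\theta'$, where $|\beta'|+\|\theta'\|_t+\sup_e|\theta'(e)|\le C|h|$. On the cell, $|\delta b_t|+\|\delta c_t\|_t\le C$. Substitute in $\ell_t$. Each term of $L_t(h,\alpha_t)-L_t(0,\alpha_t)$ is then at most $C\Lambda_t(|h|+|h|^2)$. For example, $|\langle\delta c_t,\chi\tV_t\theta'\rangle_t|\le\|\delta c_t\|_t\|\tV_t\|_t\sup_e|\theta'(e)|$. The term $L_t(h,\ha_t)$ was bounded in (a).
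\end{proof}

\subsubsection{Necessary conditions through the Hamiltonian system}

\begin{theorem}\label{thm:nec}
Under Assumptions~\ref{ass}, let $(\hX,\ha)$ be an optimal pair. Then:
\begin{enumerate}
\item equation \eqref{eq:Y} has a unique solution $(Y,V,M)\in\Ss^2\times\HH^2\times\mathcal H^{2,\perp}$;
\item equation \eqref{eq:tY} has a unique solution $(\tY,\tV,\tM)\in\Ss^2\times\HH^2\times\mathcal H^{2,\perp}$;
\item for every control $\alpha$, and in particular for every admissible strategy,
\begin{equation}\label{eq:PMP}
\delta H_t+\frac12\sum_{i=1}^k\delta\sigma^i_t\cdot\tY_{t-}\,\delta\sigma^i_t+\Nn_t(\alpha)\ge0\qquad\text{a.e.}
\end{equation}
\end{enumerate}
The term $\Nn_t(\alpha)$ vanishes a.e.\ on the set where $\int|\delta\gamma_t|\dd K_t=0$. If $b,\sigma,\gamma$ are affine in $x$ and $f,g$ are polynomials of degree at most two in $x$, then $\Nn_t(\alpha)=\mathcal Q_t$ a.e.
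\end{theorem}

\begin{proof}
Parts (1) and (2) were obtained after \eqref{eq:F}. Fix $\alpha$ and a predictable subset $B$ of a cell $\Pi_{j,N}$. Write $S=\tau_j$ and $\psi=\psi^B$. For $n\ge1$ and $i=1,\dots,n$, put
\[
\epsilon=T/n,\qquad I_i=((i-1)\epsilon,i\epsilon],\qquad B_i=B\cap(\Omega\times I_i),\qquad O_i=\{S\in I_i\}.
\]
Let $\alpha^i$ equal $\alpha$ on $B_i$ and $\ha$ elsewhere, and let $\Delta^i=X^{\alpha^i}-\hX$. The events $O_i$ are disjoint, and $\psi^{B_i}=\one_{O_i}\psi$.

\smallskip\noindent\emph{Step 1: subtracting the response.}
Let $\phi^i=\Delta^i-\psi^{B_i}$. On $B_i$ we have $\psi^{B_i}_-=0$, so
\[
\beta(\psi^{B_i}_-,\alpha^i)=\beta(\psi^{B_i}_-,\ha)+\one_{B_i}\delta b,\qquad
\theta(\psi^{B_i}_-,\alpha^i)=\theta(\psi^{B_i}_-,\ha)+\one_{B_i}\delta c .
\]
Subtracting \eqref{eq:psi} from the equation of $\Delta^i$ therefore gives
\[
\phi^i=R^i+\int_0^\cdot\big[\beta(\Delta^i_-,\alpha^i)-\beta(\psi^{B_i}_-,\alpha^i)\big]\dd t+\big[\theta(\Delta^i_-,\alpha^i)-\theta(\psi^{B_i}_-,\alpha^i)\big]*m,
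\]
where the jumps of the forcing term cancel:
\[
R^i=\int_0^\cdot\one_{B_i}\Big(\delta b_t-\int_{\bR}\delta\gamma_t\dd K_t\Big)\dd t+\int_0^\cdot\one_{B_i}\,\delta\sigma_t\dd W_t .
\]
These integrands are bounded by $N$ and vanish outside $I_i$. By \eqref{eq:BDG} and Lemma~\ref{lem:stab},
\begin{equation}\label{eq:key}
\|\phi^i\|_{\Ss^4}\le C\sqrt\epsilon,\qquad\text{uniformly in $i$ and $n$.}
\end{equation}

\smallskip\noindent\emph{Step 2: adding the spikes.}
We now know that $\Delta^i\in\Ss^4$. With (A2) and the bounds defining the cell, this shows that Lemma~\ref{lem:id} applies to $\Delta^i$. Since $\Delta^i_-=\phi^i_-$ on $B_i$, Lemma~\ref{lem:dense} gives
\begin{equation}\label{eq:spike}
0\le J(\alpha^i)-J(\ha)=\EE\rho(\Delta^i)+\EE\int_{B_i}\big[L_t(\phi^i_{t-},\alpha_t)-L_t(\phi^i_{t-},\ha_t)\big]\dd t .
\end{equation}
Sum over $i$. By Lemma~\ref{lem:rem}(b), the Cauchy--Schwarz inequality and \eqref{eq:key}, the sum of the last terms differs from $\EE\int_BL_t(0,\alpha_t)\dd t$ by at most
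\[
C\sum_{i=1}^n\EE\int_{I_i}\Lambda_t\big(|\phi^i_t|+|\phi^i_t|^2\big)\dd t\le C\big(n\epsilon(\epsilon+\epsilon^2)\big)^{1/2}\longrightarrow0 .
\]
For the first terms, recall that $\Delta^i=\one_{O_i}\psi+\phi^i$, and that $\psi=0$ outside $\bigcup_iO_i$. As $\rho(0)=0$, we have, path by path,
\[
\sum_{i=1}^n\rho(\Delta^i)=\rho\Big(\psi+\sum_{i=1}^n\one_{O_i}\phi^i\Big)+\sum_{i=1}^n\one_{O_i^c}\,\rho(\phi^i).
\]
By disjointness and \eqref{eq:key}, $\|\sum_i\one_{O_i}\phi^i\|_{\Ss^4}^4\le Cn\epsilon^2\to0$. By Lemma~\ref{lem:rem}(a), the first term on the right tends to $\rho(\psi)$ in $L^1$, and the second has $L^1$ norm at most $n\,o(\epsilon)\to0$. The sum of the inequalities \eqref{eq:spike} thus yields
\begin{equation}\label{eq:limit}
0\le\EE\int_BL_t(0,\alpha_t)\dd t+\EE\rho(\psi).
\end{equation}

\smallskip\noindent\emph{Step 3: the cost of the response.}
Apply Lemma~\ref{lem:id} to $\psi$ and the control $\ha$. By \eqref{eq:psi}, the coefficients of $\psi$ outside $B$ are $\beta(\psi_-,\ha)$ and $\theta(\psi_-,\ha)$. On $B$, where $\psi_-=0$, they are $\int\delta\gamma\dd K$ and $\chi\,\delta c$. Hence
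\[
\EE\int_B\Theta_t(\alpha)\dd t=\EE\rho(\psi)+\EE\int_B\Big(\int_{\bR}(Y_t+U_t)\cdot\delta\gamma_t\dd K_t+\mathcal Q_t\Big)\dd t,
\]
that is,
\begin{equation}\label{eq:rho}
\EE\rho(\psi)=\EE\int_B\big(\Nn_t(\alpha)-\mathcal Q_t\big)\dd t .
\end{equation}
Insert \eqref{eq:L0} and \eqref{eq:rho} in \eqref{eq:limit}. The terms $\mathcal Q_t$ cancel, so the left side of \eqref{eq:PMP} has a nonnegative integral over $B$. It is predictable, $B$ is arbitrary, and countably many cells cover $\Omega\times(0,T]$. This proves (3).

If $\int|\delta\gamma_t|\dd K_t=0$ on $B$, then $\psi^B=0$, so $\Theta(\alpha)=\Nn(\alpha)=0$ a.e.\ on that part of the cell. In the affine-quadratic case, the expansions in the proof of Lemma~\ref{lem:rem}(a) are exact. Then $\rho\equiv0$, and \eqref{eq:rho} gives $\Nn(\alpha)=\mathcal Q$.
\end{proof}

The extended Pontryagin condition of \cite[Thm.~4.8]{HR} reads
\begin{equation}\label{eq:HR}
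\delta H_t+\frac12\sum_{i=1}^k\delta\sigma^i_t\cdot\tY_{t-}\,\delta\sigma^i_t+\frac12\int_{\bR}\delta\gamma_t\cdot\tY_{t-}\,\delta\gamma_t\dd K_t\ge0 .
\end{equation}
Theorem~\ref{thm:nec} and Remark~\ref{rem:compare} give the following.

\begin{corollary}\label{cor:HR}
Assume \textup{(C1)--(C6)} and \textup{(C8)--(C10)} of \cite{HR}, read as in Remark~\ref{rem:compare}, and let $(\hX,\ha)$ be optimal. Then conclusions \textup{(1)} and \textup{(2)} of \cite[Thm.~4.8]{HR} hold, and so does \eqref{eq:PMP}. Inequality \eqref{eq:HR} holds a.e.\ on the set where $\int|\delta\gamma_t|\dd K_t=0$. In particular, if $\gamma$ does not depend on the control, all three conclusions hold as stated there.
\end{corollary}

\begin{remark}
Suppose that the conditional expected cost of $\ha$, from the state $x$ just after a jump with mark $r$, is given by a predictable field $\mathcal V^r_t(x)$, as in \cite{MMT}. Conditioning on $\mathcal F_S$ and compensating in Definition~\ref{def:N} gives
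\[
\Theta_t(\alpha)=\int_{\bR}\Big[\mathcal V^r_t\big(\hX_{t-}+\widehat\gamma_t(r)+\delta\gamma_t(r)\big)-\mathcal V^r_t\big(\hX_{t-}+\widehat\gamma_t(r)\big)\Big]K_t(\mathrm dr).
\]
In \cite{MMT} the gradient of $\mathcal V^r_t$ at $\hX_{t-}+\widehat\gamma_t(r)$ equals $Y_{t-}+U_t(r)$. So $\Nn$ agrees with their nonlocal term when both theorems apply. Our proof does not use this identification.
\end{remark}

\subsection{Sufficient conditions for optimality}

For completeness we include the converse \cite[Thm.~4.10]{HR}. The argument is that of Framstad, {\O}ksendal \& Sulem \cite{FOS}.

\begin{theorem}\label{thm:suf}
Under Assumptions~\ref{ass}, let $\ha$ be an admissible strategy with state $\hX$. Suppose that $g$ is convex, that $\underline H_t(x)=\min_{a\in A}H_t(x,a)$ is convex in $x$ a.e., and that $\delta H_t\ge0$ a.e.\ for each admissible strategy. Then $(\hX,\ha)$ is optimal.
\end{theorem}

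\begin{proof}
Constant strategies from a countable dense subset of $A$ show that $\hH_t=\underline H_t(\hX_{t-})$ a.e. If $p$ is a subgradient of $\underline H_t$ at $\hX_{t-}$, then
\[
H_t(x,a)\ge\underline H_t(x)\ge\hH_t+p\cdot(x-\hX_{t-})\qquad\text{for all }(x,a).
\]
Taking $a=\ha_t$ and differentiating at $x=\hX_{t-}$ gives $p=\D\hH_t^\top$. Now let $\Delta=X^\alpha-\hX$. The convexity of $g$ and \eqref{eq:dual} yield
\[
J(\alpha)-J(\ha)\ge\EE\int_0^T\big[H_t(X^\alpha_{t-},\alpha_t)-\hH_t-\D\hH_t\Delta_{t-}\big]\dd t\ge0.\qedhere
\]
\end{proof}

\section{Solution to the Mean-Field Game}\label{sec:MFG}

We now let the environment be the conditional law of the state.

\begin{theorem}\label{thm:MFG}
Consider an admissible set-up with environment $\widehat\mu$, along which Assumptions~\ref{ass} hold. Let $\ha$ be an admissible strategy whose state satisfies $\widehat\mu=\mathcal L^1(\hX)$.

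\textup{(a)} If $(\widehat\mu,\hX)$ is a strong MFE with optimal strategy $\ha$, then the conditional McKean--Vlasov system \eqref{eq:state}, \eqref{eq:Y}, \eqref{eq:tY} has a solution with state $\hX$, and \eqref{eq:PMP} holds. If every square-integrable $\FF$-martingale null at $0$ has the form $v*m$, then $M=\tM=0$.

\textup{(b)} If $g$ is convex and, a.e., $\underline H_t$ is convex and $\ha_t$ minimizes $H_t(\hX_{t-},\cdot)$, then $(\widehat\mu,\hX)$ is a strong MFE.
\end{theorem}

\begin{proof}
By Definition~\ref{def:MFE}, the only remaining requirement for an equilibrium is the optimality of $\ha$ in the environment $\widehat\mu$. Apply Theorems~\ref{thm:nec} and~\ref{thm:suf}. The representation property means that $\mathcal H^{2,\perp}=\{0\}$.
\end{proof}

The moment condition of \cite[Thm.~5.1]{HR} implies (C3), because $W_2(\widehat\mu_t,\delta_0)^2$ is the conditional second moment of $\hX_t$. So Remark~\ref{rem:compare} applies in that setting. That theorem asserts $M=\tM=0$ without a representation hypothesis. Section~\ref{sec:ex2} shows that this can fail once (C7) is dropped.

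\section{Examples}\label{sec:ex}

In both examples $d=k=1$, $T=1$, $X_0=0$ and $\mu\equiv\delta_0$. The noise $\eta$ is a Poisson process of rate one, with a single mark. The coefficients do not depend on $\mu$, and the optimal state is $\hX\equiv0$. Each example is therefore also a strong MFE.

\subsection{The quadratic jump term cannot be kept}\label{sec:ex1}

The mechanism is the one identified in \cite{MMT}; we give an instance that fits the hypotheses of \cite{HR}. Take $A=[0,2]$, $b=\gamma=a$, $\sigma=0$, and
\[
f(x,a)=qx^2-\tfrac14(a-1)^+,\qquad g(x)=qx^2+\frac{x^4}{1+x^p}.
\]
For $(q,p)=(0,4)$, all the hypotheses of \cite{HR} except (C7) hold.

For $(q,p)=(\frac1{64},2)$, the costs are strongly convex in $x$ and have quadratic growth, as in the examples of \cite{HR}. Condition (C7) then holds in its repaired form, with $-\D H$ in place of $\D H$ and $\D g$ in place of $g$, and with $\beta_1=\beta_3=2q$, $\beta_2=0$. Assumptions~\ref{ass} hold in both cases.

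The state $X_t=\sum_{\tau_j\le t}\alpha_{\tau_j}$ is nondecreasing. Let $S$ be the first jump time at which $\alpha\ge1$, and let $\pi=\PP[S\le1]$. Since $g\ge0$, and $g\ge\frac12$ on $[1,\infty)$, we have $\EE g(X_1)\ge\pi/2$. By compensation,
\[
\EE\int_0^1(\alpha_t-1)^+\dd t\le\EE\int_0^{S\wedge1}\one_{\{\alpha_t\ge1\}}\dd t+\PP[S\le1]=2\pi .
\]
Hence $J(\alpha)\ge\pi/2-2\pi/4=0=J(0)$, and $\ha\equiv0$ is optimal.

The adjoint processes are $Y=0$, $V=0$, $\tY_t=2q(2-t)$ and $\tV=0$. For $\alpha\equiv2$, the left side of \eqref{eq:HR} equals
\[
-\tfrac14+4q(2-t)\le-\tfrac18 .
\]
So \eqref{eq:HR} fails at every $(\omega,t)$. In contrast, $\Nn_t(\alpha)=g(2)+4q(1-t)>\frac14$, in agreement with \eqref{eq:PMP}.

\subsection{The orthogonal martingale cannot be dropped}\label{sec:ex2}

Enlarge the filtration of $(W,\eta)$ at time $\frac12$ by an independent symmetric sign $\varsigma$. The set-up remains admissible. Take $A=[-1,1]$, $b=\sigma=\gamma=g=0$ and $f(x,a)=a\sin x$. All the hypotheses of \cite{HR} except (C7) hold, and every strategy is optimal.

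For $\ha_t=\varsigma\one_{\{t>1/2\}}$, equation \eqref{eq:Y} gives $Y_t=\varsigma(1-t)\one_{\{t\ge1/2\}}$. This process jumps at the fixed time $\frac12$, which no integral $V*m$ does. Therefore $M\ne0$.

\end{document}
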